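# A Note on Uniqueness and on the δ-Regularization for Variational Problems with Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the quadratic regularization of a Dirichlet problem with linear growth determines a single generalized minimizer. Let the boundary values be of class $W^1_2$ on a bounded Lipschitz domain in $\mathbb R^n$, $n\ge2$, and let the convex integrand be radial, or scalar and even. We prove that two generalized minimizers cannot differ by a non-zero constant. Neither continuity of the data nor a curvature condition is required. For $(1+|P|^k)^{1/k}$ with $1<k\le2$, in particular for the least area problem and its vectorial version, this gives uniqueness and convergence of the regularization. For every $k>2$ both conclusions fail in the plane with smooth data: uniqueness fails on a smooth domain, even up to constants, and the regularization diverges on a Lipschitz domain.

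AMS Subject Classification: 49J45, 49Q05, 35B25

Key words: linear growth, generalized minimizers, uniqueness, vanishing viscosity

## 1 Introduction

Consider the problem

$$(\mathcal P)\qquad J(u)=\int_\Omega f(\nabla u)\,dx\to\min\quad\text{in }u_0+\overset{\circ}{W}{}^1_1(\Omega;\mathbb R^N)$$

for a convex integrand $f$ of linear growth. Since the infimum need not be attained, one works with the set $\mathcal M\subset BV(\Omega;\mathbb R^N)$ of all $L^1$-limits of minimizing sequences. If $u_0\in W^1_2$, elements of $\mathcal M$ are usually produced from the solutions $u_\delta$ of

$$(\mathcal P_\delta)\qquad J_\delta(u)=J(u)+\frac\delta2\int_\Omega|\nabla u|^2dx\to\min\quad\text{in }u_0+\overset{\circ}{W}{}^1_2(\Omega;\mathbb R^N).$$

In [Bi1], Bildhauer fixes a cluster point $u^*$ of $\{u_\delta\}$ and proves the duality relation $\sigma=\nabla f(\nabla^au^*)$ for a class of degenerate integrands modelled on

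$$m_k(P)=\big(1+|P|^k\big)^{1/k}\tag{1.1}$$

with $k>2$. Beck and Schmidt [BS3] extended this relation to all of $\mathcal M$. Hence the absolutely continuous part $\nabla^au^*$ does not depend on the subsequence. Our question is whether $u^*$ itself does.

Most of what is known concerns $\mu$-elliptic integrands, i.e. $f\in C^2$ with

$$c\,(1+|P|)^{-\mu}|Q|^2\le D^2f(P)(Q,Q)\le C\,(1+|P|)^{-1}|Q|^2.\tag{1.2}$$

The area integrand $m_2$ corresponds to $\mu=3$. For $\mu\le3$, generalized minimizers are unique up to constants (see [Bi2], [BS1] and, without additional hypotheses, [FGN]). Santi's example [Sa] shows that a non-zero constant can occur.

The classical way to exclude the constant is to prove with barriers that continuous scalar data are attained at suitably convex boundary points (see [Gi1]). Along these lines Bildhauer and Fuchs [BF] recently treated $N=1$, $\mu<3$ ($\mu\le3$ if $n=2$) and data in $W^1_2$ with Hölder continuous trace. They prove that $u_\delta$ converges. For radial and for certain even integrands they also obtain uniqueness, provided that affine barriers exist on more than two thirds of the boundary. Attainment of some discontinuous data under mean convexity conditions is due to Meyer [Me]. For $\mu>3$, Gmeineder [Gm] constructed non-radial integrands whose minimizers can jump in the interior.

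In Section 3 we show that the hypothesis $u_0\in W^1_2$, which is needed anyway to write down $(\mathcal P_\delta)$, already excludes the constant. This holds on every bounded Lipschitz domain in dimension $n\ge2$, if $f$ is radial or if $N=1$ and $f$ is even. The exponent $2$ cannot be lowered. The proof uses no barriers: a minimizer that stays away from its boundary values yields a trace inequality, and we show that no bounded Lipschitz domain supports this inequality.

In Section 4 we treat $n=2$, $N=1$ and a class of radial integrands containing $m_k$, $k>2$. For smooth data we find a smooth domain on which uniqueness up to constants fails, and a Lipschitz domain on which $u_\delta$ does not converge. So the passage to a subsequence in [Bi1] cannot be avoided. Section 5 combines these results: within the family (1.1), $k>1$, the regularization always converges if and only if $k\le2$.

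## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, connected Lipschitz domain with outer normal $\nu$. Matrices carry the Euclidean norm.

**ASSUMPTION 2.1** *The function $f:\mathbb R^{nN}\to\mathbb R$ is convex, $c|P|-C\le f(P)\le C(1+|P|)$ with $c,C>0$, and one of the following holds:*

*i) $f(P)$ depends only on $|P|$;*

*ii) $N=1$ and $f(-P)=f(P)$ for all $P$.*

Let $f_\infty(P)=\lim_{t\to\infty}f(tP)/t$. In both cases there is a norm $\phi$ on $\mathbb R^n$ such that $f_\infty(z\otimes\xi)=|z|\phi(\xi)$ for $z\in\mathbb R^N$, $\xi\in\mathbb R^n$. In case i), $f_\infty$ is a multiple of the Euclidean norm. If $A$ is a symmetric $N\times N$ matrix with $0\le A\le I$, then in both cases

$$f\big((I-A)P+Q\big)\le f\big((I-A)P\big)+f_\infty(Q)\le f(P)+f_\infty(Q).\tag{2.1}$$

For $u\in BV(\Omega;\mathbb R^N)$ put

$$K(u)=\int_\Omega f(\nabla^au)\,dx+\int_\Omega f_\infty\Big(\frac{\nabla^su}{|\nabla^su|}\Big)\,d|\nabla^su|+\int_{\partial\Omega}|u_0-u|\,\phi(\nu)\,d\mathcal H^{n-1}.$$

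We use three standard facts (see [Bi2], in particular Appendices A and B, and [BS1]).

- $\mathcal M$ is non-empty and is the set of minimizers of $K$ in $BV$.
- For each $u\in BV$ there are $v_j\in W^1_1$ with the same trace as $u$ and with $K(v_j)\to K(u)$.
- If $u_0\in W^1_2$, then $\{u_\delta\}_{0<\delta<1}$ is precompact in $L^1$, and its cluster points as $\delta\to0$ belong to $\mathcal M$.

The examples are constructed under

**ASSUMPTION 2.2** *We have $n=2$, $N=1$ and $f(P)=g(|P|)$, where $g\in C^2([0,\infty))$ is strictly convex, $g'(0)=0$ and $g'(t)\to1$ as $t\to\infty$. Moreover, for some $k>2$,*

$$g''(t)\le C\,t^{-k-1}\quad\text{for all }t>0.$$

**REMARK 2.3** It follows that $1-g'(t)\le Ct^{-k}$. The assumption holds for $m_k$, $k>2$. For $\mu>3$ it also holds for the $\mu$-elliptic integrand given by $g'(0)=0$ and $g''(t)=c_\mu(1+t^2)^{-\mu/2}$, where $c_\mu$ is a normalizing constant.

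## 3 Uniqueness Theorem

**THEOREM 3.1** *Let Assumption 2.1 hold and let $u_0\in W^1_2(\Omega;\mathbb R^N)$. Then every $u\in\mathcal M$ satisfies*

$$\operatorname*{ess\,inf}_{\partial\Omega}|u-u_0|=0.\tag{3.1}$$

*If $u$ and $u+c$ both belong to $\mathcal M$ for some $c\in\mathbb R^N$, then $c=0$.*

**REMARK 3.2** In Santi's example for $f=m_2$ (see [Sa] and the version in [BS1], Section 3.3), the domain is a planar Lipschitz domain and the datum is constant on each of four boundary arcs. Such a datum is the trace of a function lying in $W^1_p$ for all $p<2$. Thus $W^1_2$ cannot be replaced by any of these spaces.

The theorem follows from two propositions.

**PROPOSITION 3.3** *Under the hypotheses of Theorem 3.1, suppose that $u\in\mathcal M$ and $|u_0-u|\ge\varepsilon>0$ almost everywhere on $\partial\Omega$. Let $\lambda=\pi/(2\varepsilon)$ and $G=\lambda f_\infty(\nabla u_0)$. Then all Lipschitz functions $\psi\ge0$ on $\overline\Omega$ satisfy*

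$$\int_{\partial\Omega}\psi\,\phi(\nu)\,d\mathcal H^{n-1}\le\int_\Omega\sqrt{\phi(\nabla\psi)^2+G^2\psi^2}\,dx.\tag{3.2}$$

**PROPOSITION 3.4** *For every norm $\phi$ and every $G\in L^2(\Omega)$ there is a Lipschitz function $\psi\ge0$ which violates (3.2).*

**Proof of Proposition 3.3.** For $z\in\mathbb R^N\setminus\{0\}$ write $e=z/|z|$ and $\theta=\lambda\min\{|z|,\varepsilon\}$. Put $\beta(z)=(\sin\theta)\,e$ and $\beta(0)=0$. Then $\beta$ is of class $C^1$ and

$$D\beta(z)=\lambda\cos\theta\;e\otimes e+\frac{\sin\theta}{|z|}(I-e\otimes e),\qquad0\le D\beta\le\lambda I.$$

We claim that

$$f_\infty\big(\beta(z)\otimes\xi+D\beta(z)Q\big)\le\sqrt{\phi(\xi)^2+\lambda^2f_\infty(Q)^2}.\tag{3.3}$$

If $N=1$, the left-hand side is at most $\sin\theta\,\phi(\xi)+\lambda\cos\theta\,\phi(Q)$, and the Cauchy–Schwarz inequality applies. In the radial case we may assume $f_\infty=|\cdot|$. The $e$-component of the matrix in (3.3) is $\sin\theta\,\xi+\lambda\cos\theta\,Q^Te$, and its squared length is at most $|\xi|^2+\lambda^2|Q^Te|^2$. The orthogonal component has length at most $\lambda|(I-e\otimes e)Q|$. Adding the squares proves (3.3).

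Take $v_j$ as in Section 2, fix $t>0$ with $t\psi\le1/\lambda<\varepsilon$, and let

$$w_j=v_j+t\psi\,\beta(u_0-v_j).$$

On $\partial\Omega$ we have $|u_0-w_j|=|u_0-u|-t\psi$. In $\Omega$, with $\beta$ and $D\beta$ evaluated at $u_0-v_j$,

$$\nabla w_j=(I-t\psi D\beta)\nabla v_j+t\big(\beta\otimes\nabla\psi+\psi D\beta\,\nabla u_0\big).$$

Minimality, (2.1) and (3.3) now give

$$K(u)\le K(w_j)\le K(v_j)+t\int_\Omega\sqrt{\phi(\nabla\psi)^2+G^2\psi^2}\,dx-t\int_{\partial\Omega}\psi\,\phi(\nu)\,d\mathcal H^{n-1}.$$

Letting $j\to\infty$ we obtain (3.2). ■

The test function for Proposition 3.4 is built from a least perimeter hull of $\Omega$. Step 1 below recalls standard properties of such hulls (compare [HI], Section 1).

**Proof of Proposition 3.4.** Let $\operatorname{Per}(F)=\int_{\partial^*F}\phi(\nu_F)\,d\mathcal H^{n-1}$. This functional is lower semicontinuous and submodular, it obeys the coarea formula, and it does not increase when a bounded set is intersected with a convex set (see [Ma], Chapter 20).

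*Step 1.* Call a bounded set $X$ of finite perimeter a *hull* if $\operatorname{Per}(X)\le\operatorname{Per}(F)$ for all bounded $F\supset X$. By submodularity this is equivalent to

$$\operatorname{Per}(X\cap F)\le\operatorname{Per}(F)\quad\text{for all bounded }F.$$

Iteration and lower semicontinuity show that countable intersections of hulls are hulls.

Let $H$ minimize $\operatorname{Per}$ among the bounded sets containing $\Omega$. It exists because the competitors may be intersected with a fixed ball. Clearly $H$ is a hull.

Suppose that $V(r)=|B_r(x)\setminus H|$ is positive for all $r>0$. Comparison with $H\cup B_r(x)$ and the isoperimetric inequality for $B_r(x)\setminus H$ give $V^{(n-1)/n}\le CV'$ almost everywhere. Hence $V(r)\ge cr^n$, and $x$ is not a density point of $H$. After a modification on a null set we may therefore assume

$$H=\{x:\ |B_r(x)\setminus H|=0\text{ for some }r>0\}.\tag{3.4}$$

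In particular, $H$ is open and contains $\Omega$.

*Step 2.* Let $\phi^\circ$ be the dual norm and define, for $s>0$,

$$\rho(x)=\inf_{y\notin H}\phi^\circ(x-y),\qquad H_s=[\rho\ge s],\qquad W_s=[\phi^\circ<s].$$

The function $\rho$ is Lipschitz and positive exactly on $H$, and $\phi(\nabla\rho)=1$ almost everywhere on $H$.

We claim that $H_s$ is a hull. Take a dense sequence $\{y_i\}$ in $W_s$. Then $X=\bigcap_i(H+y_i)$ is a hull containing $H_s$. By continuity of translations, $|X\setminus(H+y)|=0$ for all $y\in W_s$. By Fubini's theorem, almost every $x\in X$ satisfies $|(x-W_s)\setminus H|=0$. For such $x$, (3.4) gives $x-W_s\subset H$, i.e. $x\in H_s$. This proves the claim.

Choose $R$ with $H\subset W_R$. If $x\in H_s$, then $\phi^\circ(sx/R)<s$, so $(1+s/R)x\in H$. Thus $H_s\subset(1+s/R)^{-1}H$. Since $H_s$ is a hull and $n\ge2$, we get for $s\le R$

$$\operatorname{Per}(H_s)\le\Big(1+\frac sR\Big)^{1-n}\operatorname{Per}(H)\le\Big(1-\frac s{2R}\Big)\operatorname{Per}(H).$$

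For $0<h\le R$ the coarea formula yields

$$\big|[0<\rho<h]\big|\le\Big(h-\frac{h^2}{4R}\Big)\operatorname{Per}(H).\tag{3.5}$$

*Step 3.* Put $\psi=(h-\rho)_+$ and $\Omega_h=\Omega\cap[\rho<h]$. Let $v=h$ in $\Omega$ and $v=\min\{\rho,h\}$ outside $\Omega$. For $0<s<h$ the set $[v>s]$ is bounded and contains $\Omega$, so its perimeter is at least $\operatorname{Per}(H)$. The jump of $v$ across $\partial\Omega$ equals $\psi$. The coarea formula for $v$ therefore gives

$$h\operatorname{Per}(H)\le\int_{\partial\Omega}\psi\,\phi(\nu)\,d\mathcal H^{n-1}+\big|[0<\rho<h]\big|-|\Omega_h|.$$

Together with (3.5),

$$\int_{\partial\Omega}\psi\,\phi(\nu)\,d\mathcal H^{n-1}\ge|\Omega_h|+\frac{h^2}{4R}\operatorname{Per}(H).$$

On the other hand,

$$\int_\Omega\sqrt{\phi(\nabla\psi)^2+G^2\psi^2}\,dx\le|\Omega_h|+\frac{h^2}2\int_{\Omega_h}G^2dx.$$

Since $\rho>0$ on $\Omega$, the last integral tends to zero with $h$. So (3.2) fails for small $h$. ■

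**Proof of Theorem 3.1.** As $f_\infty(\nabla u_0)\in L^2(\Omega)$, the two propositions imply (3.1). Suppose that $u$ and $u+c$ minimize $K$. By convexity so does $u+c/2$. The three functions have the same gradient, so their boundary integrals agree. This forces equality in the triangle inequality:

$$\big|u_0-u-\tfrac c2\big|=\tfrac12|u_0-u|+\tfrac12|u_0-u-c|\ge\tfrac12|c|\quad\text{almost everywhere on }\partial\Omega.$$

Now (3.1), applied to $u+c/2$, gives $c=0$. ■

## 4 Non-uniqueness and Divergence

Assumption 2.2 is in force throughout this section.

**THEOREM 4.1** *There are a bounded, simply connected $C^\infty$-domain $\Omega\subset\mathbb R^2$, a datum $u_0\in C^\infty(\mathbb R^2)$, a set $E\subset\Omega$ with $0<|E|<|\Omega|$ and a function $u$ such that $u+c\mathbf 1_E\in\mathcal M$ for all $|c|\le1$.*

**THEOREM 4.2** *There are a bounded, simply connected Lipschitz domain $\Omega\subset\mathbb R^2$ and a datum $u_0\in C^\infty(\mathbb R^2)$ such that $\{u_\delta\}$ has, as $\delta\to0$, two $L^1$-cluster points whose difference is not constant.*

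As in [Sa], the starting point is a four-sided region on whose sides upward and downward jumps balance. We place part of each side in the interior of $\Omega$, which leaves room for smooth data. We then show that the regularization distinguishes curved sides from polygonal sides of the same length.

Let $a_\delta(P)=\nabla f(P)+\delta P$ and $\sigma_\delta=a_\delta(\nabla u_\delta)$. Then

$$\operatorname{div}\sigma_\delta=0,\qquad\big(a_\delta(P+Q)-a_\delta(P)\big)\cdot Q\ge\delta|Q|^2.\tag{4.1}$$

For smooth $u_0$ we have $u_\delta\in C^0(\overline\Omega)$ (see [Gi2], Theorem 7.8). By (4.1), the weak comparison principle holds on every open subset of $\Omega$. We abbreviate $\tau=\delta^{1/4}$ and $B_r=B_r(0)$.

### 4.1 A barrier

**LEMMA 4.3** *There is $C_0\ge1$, depending only on $g$, with the following property. Let $L>0$, let $\delta<\delta_0(g,L)$, and let $\Pi$ be a closed half-plane meeting $B_5$. Then there is a Lipschitz function $V\ge0$ on $B_5$ such that $\operatorname{div}a_\delta(\nabla V)\le0$ weakly and*

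$$V=2L\ \text{ on }\Pi,\qquad V\le C_0\ \text{ where }\operatorname{dist}(\cdot,\Pi)\ge\tau.$$

**Proof.** Choose Cartesian coordinates with $\Pi=[y_2\le0]$ and $B_5\subset[|y_1|<5,\ y_2<10]$. On $B_5\setminus\Pi$ let

$$s=\frac{y_2}{1-y_1^2/50}.$$

The level lines of $s$ are parabolas with second derivative $-s/25$. Hence, with absolute constants,

$$y_2\le s<20,\qquad1\le|\nabla s|\le C,\qquad|D^2s|\le C,\qquad\operatorname{div}\frac{\nabla s}{|\nabla s|}\ge cs.$$

Put $\eta=\delta^{3/10}$ and

$$U(s)=\Lambda\int_s^{20}r^{-2/k}dr+\frac{2L\eta}s,\qquad p=-U'(s),\qquad q=p|\nabla s|.$$

Since $|U''|\le2p/s$, we have $|\nabla q|\le Cp/s$. Therefore

$$-\operatorname{div}a_\delta\big(\nabla(U\circ s)\big)=\operatorname{div}\Big((g'(q)+\delta q)\frac{\nabla s}{|\nabla s|}\Big)\ge cs\,g'(q)-C\big(g''(q)+\delta\big)\frac ps.\tag{4.2}$$

For $\eta\le s<20$ we have $q\ge p\ge\Lambda/20$ and

$$g''(q)\,p\le Cp^{-k}\le C\Lambda^{-k}s^2,\qquad\delta p\le(20\Lambda+2L)\frac\delta s\le(20\Lambda+2L)\,\delta^{1/10}s^2.$$

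Choose first $\Lambda=\Lambda(g)$ large and then $\delta$ small. The right-hand side of (4.2) is then positive for $s\ge\eta$.

Let $V=\min\{2L,U(s)\}$ outside $\Pi$ and $V=2L$ on $\Pi$. Since $U>2L$ for $s\le\eta$, this is a Lipschitz supersolution. If $y_2\ge\tau$, then $2L\eta/s\le2L\delta^{1/20}\le1$ for small $\delta$. The lemma follows with $C_0=1+\Lambda\int_0^{20}r^{-2/k}dr$, which is finite because $k>2$. ■

From now on $L=4C_0+4$.

### 4.2 The domains

A *profile* is a continuous, strictly decreasing, convex function $\gamma$ on $[0,1]$ with $\gamma(0)=2$ and $\gamma(1)=0$. We identify it with its graph and associate with it the closed convex set

$$D(\gamma)=\{x:\ x_1\ge0,\ x_2\ge\gamma(\min\{x_1,1\})\}.$$

A *cap* $\Sigma$ is a simple arc from $(4,0)$ to $(1,0)$ whose other points lie in $B_5\cap[x_1\ge1,\ x_2>0]$.

Let $\mathcal R$ be the counterclockwise rotation by $\pi/2$. Given a cap and two profiles $\gamma_\pm$, put $\gamma_1=\gamma_3=\gamma_+$, $\gamma_2=\gamma_4=\gamma_-$ and

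$$S_i=\mathcal R^{i-1}\big([2,4]\times\{0\}\big),\qquad\Gamma_i=\mathcal R^{i-1}(\Sigma\cup\gamma_i),\qquad D_i=\mathcal R^{i-1}D(\gamma_i).$$

The arcs $S_1,\Gamma_1,\dots,S_4,\Gamma_4$ form a Jordan curve, and $\Omega$ is its interior. We only use choices for which $\Omega$ is Lipschitz. The domain looks like a windmill and consists of

- the central region $E=\mathbb R^2\setminus\bigcup_iD_i$;
- four wings $F_i\subset D_i$, enclosed by $\mathcal R^{i-1}\big(\Sigma\cup([1,4]\times\{0\})\big)$;
- the four segments $\mathcal R^{i-1}\big((1,2)\times\{0\}\big)$, along which the wings are attached to $E$.

We write $D^+=D_1\cup D_3$ and $D^-=D_2\cup D_4$. The datum $u_0\in C^\infty(\mathbb R^2)$ is required to be monotone along each $S_i$ and to satisfy

$$|u_0|\le L,\qquad u_0\circ\mathcal R=-u_0,\qquad u_0=(-1)^{i-1}L\ \text{ on }\Gamma_i.\tag{4.3}$$

Such a datum exists if $\Sigma\cup\gamma_+\cup\gamma_-$ lies in a compact set $Y$ whose four rotations are disjoint and meet the segments $S_i$ only in end points. Indeed, prescribe the values $\pm L$ near these rotations, interpolate monotonically along the segments, extend smoothly, and antisymmetrize under $\mathcal R$. The result depends only on $Y$.

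We have $|u_\delta|\le L$ and, by uniqueness, $u_\delta(-x)=u_\delta(x)$. Interchanging $\gamma_+$ and $\gamma_-$ replaces $\Omega$ by $\mathcal R^{-1}\Omega$ and $u_\delta$ by $-u_\delta\circ\mathcal R$.

**LEMMA 4.4** *For $\delta<\delta_0$ we have*

$$\begin{aligned}&u_\delta\le u_\delta(0)+C_0&&\text{where }\operatorname{dist}(\cdot,D^+)\ge\tau,\\&u_\delta\ge L-C_0&&\text{on }(F_1\cup F_3)\cap[|x_2|\ge\tau],\end{aligned}\tag{4.4}$$

$$\begin{aligned}&u_\delta\ge u_\delta(0)-C_0&&\text{where }\operatorname{dist}(\cdot,D^-)\ge\tau,\\&u_\delta\le-L+C_0&&\text{on }(F_2\cup F_4)\cap[|x_1|\ge\tau].\end{aligned}\tag{4.5}$$

**Proof.** By symmetry it suffices to prove (4.4). Lemma 4.3 with $\Pi=[x_2\le0]$ gives $-u_\delta\le-L+V$ on $\partial F_1$, hence in $F_1$. This is the second inequality.

For the first one we may assume $u_\delta(0)<L$. Fix $t\in(u_\delta(0),L)$. The set $\partial\Omega\cap[u_0>t]$ consists of an arc $\alpha\subset D_1$ and the arc $-\alpha$. The two complementary arcs are interchanged by $x\mapsto-x$.

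Consider the component of $[u_\delta<t]$ in $\overline\Omega$ that contains the origin. It is symmetric, and it reaches $\partial\Omega$ by the minimum principle. So it contains a path joining the two complementary arcs. Since $\overline\Omega$ is a closed topological disc, no component of $[u_\delta>t]$ meets both $\alpha$ and $-\alpha$.

Now let $x\in\Omega$ with $u_\delta(x)>t$ and $\operatorname{dist}(x,D^+)\ge\tau$. Let $\omega$ be the component of $[u_\delta>t]$ containing $x$. By symmetry we may assume that it misses $-\alpha$. Since $D_1$ is convex, there is a half-plane $\Pi\supset D_1$ with $\operatorname{dist}(x,\Pi)\ge\tau$. The corresponding barrier satisfies $u_\delta\le t+V$ on $\partial(\omega\cap\Omega)$. Hence $u_\delta(x)\le t+C_0$, and we let $t\downarrow u_\delta(0)$. ■

**Proof of Theorem 4.1.** Take $\gamma_+=\gamma_-=\gamma$, a smooth arc having contact of infinite order with the axes at its end points. Take a smooth cap that leaves $(4,0)$ to the right and arrives at $(1,0)$ from the right, with contact of infinite order with the $x_1$-axis at both ends. Then $\partial\Omega$ is of class $C^\infty$, and we may use $Y=\Sigma\cup\gamma$.

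Here $u_\delta\circ\mathcal R=-u_\delta$, so $u_\delta(0)=0$. By Lemma 4.4, any cluster point $u\in\mathcal M$ satisfies

$$|u|\le C_0\ \text{ in }E,\qquad(-1)^{i-1}u\ge L-C_0\ \text{ in }F_i.$$

The boundary of $E$ consists of the four congruent sides $\mathcal R^{i-1}\big(\gamma\cup([1,2]\times\{0\})\big)$. On each side, compare the trace of $u$ from $E$ with the outer value, which is $u_0$ or the trace from $F_i$. For odd $i$ the outer value is larger by at least $L-2C_0>1$, and for even $i$ it is smaller by at least this amount.

Adding $c\mathbf 1_E$ with $|c|\le1$ therefore changes the height of the jump by $-c$ on two sides and by $+c$ on the other two. No other term of $K$ changes. Thus $K(u+c\mathbf 1_E)=K(u)$. ■

### 4.3 Curved and polygonal sides

From now on the cap is chosen such that $F_1=(1,4)\times(0,1)$. Let $\mathcal G_0$ be the set of profiles with slopes in $[-3,-1]$, and let $\mathcal G\subset\mathcal G_0$ consist of those of length $9/4$. For $\gamma_\pm\in\mathcal G_0$ the domain is Lipschitz and $D_1\subset[x_1+x_2\ge1]$. We fix one datum $u_0$ for all these domains, taking for $Y$ the union of $\Sigma$ and the triangle with vertices $(0,2)$, $(\frac12,\frac12)$, $(1,0)$.

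**PROPOSITION 4.5** *Let $\gamma_\pm\in\mathcal G$. Suppose that $\gamma_-$ is polygonal and that $\gamma_+$ consists of finitely many $C^2$-arcs of positive curvature. Then $u_\delta>C_0+1$ on $B_{1/2}$ for all sufficiently small $\delta$.*

**Proof.** Constants may depend on $\gamma_\pm$ but not on $\delta$. By (4.5) it suffices to derive a contradiction, for small $\delta$, from

$$u_\delta(0)\le2C_0+1.\tag{4.6}$$

Let $T(s)=\max\{0,\min\{1,s\}\}$ and $b=T(u_0-3C_0-2)$. Call $\zeta\in W^1_2(\Omega)\cap C^0(\overline\Omega)$ *admissible* if $\zeta=b$ on $\partial\Omega$. By (4.1), the flux

$$\Phi_\delta=\int_\Omega\sigma_\delta\cdot\nabla\zeta\,dx$$

is the same for all admissible $\zeta$. We estimate it with two different choices.

*Step 1: two identities.* Let $d_+=-|x_2|$ on $\overline F_1\cup\overline F_3$ and $d_+=\operatorname{dist}(\cdot,D^+)$ on the rest of $\overline\Omega$. Define $d_-$ in the same way from $-|x_1|$, $\overline F_2\cup\overline F_4$ and $D^-$. These functions are Lipschitz with $|\nabla d_\pm|=1$ almost everywhere. On $\partial\Omega$,

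$$u_0=\mp L\ \text{ where }d_\pm>0,\qquad u_0=\pm L\ \text{ where }d_\pm<0.\tag{4.7}$$

On $N_\pm=\Omega\cap[0<d_\pm<\frac12]$, the function $d_\pm$ is locally the distance to a single convex set $D_i$. Over a boundary point of curvature $\kappa$ we have $\Delta d_\pm=\kappa/(1+\kappa d_\pm)$. In the normal sector at a corner we have $\Delta d_\pm=1/d_\pm$. In particular $0\le\Delta d_\pm\in L^1(N_\pm)$. Put

$$\ell=2\Big(\frac94+1+\int_2^4\big(1-b(s,0)+b(0,s)\big)\,ds\Big).$$

We claim that admissible functions satisfy

$$-\int_\Omega\nabla d_+\cdot\nabla\zeta\,dx=\ell+\int_{N_+}\zeta\,\Delta d_+\,dx\qquad\text{if }\zeta=0\text{ on }[d_+\ge\tfrac12],\tag{4.8}$$

$$\int_\Omega\nabla d_-\cdot\nabla\zeta\,dx=\ell+\int_{N_-}(1-\zeta)\,\Delta d_-\,dx\qquad\text{if }\zeta=1\text{ on }[d_-\ge\tfrac12].\tag{4.9}$$

In (4.8) the wing $F_1$ contributes $\int_1^4(1-\zeta(s,0))\,ds$. By (4.7) we may extend $\zeta$ by zero to the whole collar $[0<\operatorname{dist}(\cdot,D_1)<\frac12]$. By the divergence theorem, this collar contributes its part of $\int\zeta\Delta d_+$ plus the integral over $\partial D_1$ of the trace from the collar. The latter equals

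$$\frac94+\int_1^2\zeta(s,0)\,ds+\int_2^4b(0,s)\,ds.$$

The line integrals add up to $\ell/2$. Since $b$ is even, $F_3$ and $D_3$ give another $\ell/2$, and (4.8) follows. The same computation for $1-\zeta$, with the axes interchanged, proves (4.9). The constant is again $\ell$ because $\gamma_+$ and $\gamma_-$ have the same length.

*Step 2: the lower bound.* Let

$$\zeta=T\Big(u_\delta+\max\big\{-1,\min\{1,d_+/\tau\}\big\}-3C_0-2\Big).$$

This function is admissible by (4.7). By (4.4) and (4.6) it equals $0$ on $[d_+\ge\tau]$ and $1$ on $[d_+\le-\tau]$. Hence $\nabla u_\delta=-\tau^{-1}\nabla d_++\nabla\zeta$ almost everywhere on $[\nabla\zeta\ne0]$. The monotonicity in (4.1) gives

$$\sigma_\delta\cdot\nabla\zeta\ge-\vartheta\,\nabla d_+\cdot\nabla\zeta+\delta|\nabla\zeta|^2,\qquad\vartheta=g'(1/\tau)+\delta/\tau\ge1-C\delta^{k/4}\ge\tfrac12.$$

With (4.8) we obtain

$$\Phi_\delta\ge\ell-C\delta^{k/4}+\int_{N_+}\Big(\frac12\zeta\,\Delta d_++\delta|\nabla\zeta|^2\Big)dx.$$

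Fix a compact subarc in the interior of a $C^2$-piece of $\gamma_+$. On it $\kappa\ge\kappa_0>0$. For small $\delta$, the normal segments of length $\tau$ issuing from it run in $E$, and along each of them $\zeta$ passes from $1$ to $0$. In normal coordinates the area element is $(1+\kappa r)\,dr\,d\mathcal H^1$. So almost every segment contributes at least

$$\int_0^\tau\Big(\frac{\kappa_0}2\zeta+\delta|\partial_r\zeta|^2\Big)dr\ge\sqrt{2\kappa_0\delta}\int_0^\tau\sqrt\zeta\,|\partial_r\zeta|\,dr\ge\frac23\sqrt{2\kappa_0\delta}.$$

Thus, for some $c>0$,

$$\Phi_\delta\ge\ell+c\,\delta^{1/2}-C\delta^{k/4}.\tag{4.10}$$

*Step 3: a local energy bound.* Let $z\in\mathbb R^2$ and $\delta\le r\le20$. Let $\xi$ be a cut-off function for $B_r(z)$ in $B_{2r}(z)$ with $|\nabla\xi|\le2/r$. Test (4.1) with $\xi^2(u_\delta-u_0)$ and use $|u_\delta-u_0|\le2L$ and $tg'(t)\ge t/2-C$. This gives

$$\begin{aligned}\int_\Omega\xi^2\Big(\frac12|\nabla u_\delta|+\delta|\nabla u_\delta|^2\Big)dx&\le Cr^2+\frac Cr\int_\Omega\xi\,(1+\delta|\nabla u_\delta|)\,dx\\&\le C(r+\delta)+\delta\int_\Omega\xi^2|\nabla u_\delta|^2dx.\end{aligned}$$

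Consequently

$$\int_{\Omega\cap B_r(z)}|\nabla u_\delta|\,dx\le Cr.\tag{4.11}$$

*Step 4: the upper bound.* Let $Z$ be the finite set of corners of $D^-$ and put

$$h=\delta^{2/3}+\delta^{1/3}\operatorname{dist}(\cdot,Z),\qquad\tilde\zeta=T(b+d_-/h).$$

Then $\tilde\zeta$ is admissible by (4.7), and $\tilde\zeta=1$ on $[d_-\ge h]$. On $[0<\tilde\zeta<1]$ we have $|d_-|<h\le C\delta^{1/3}$, so that

$$|h\nabla\tilde\zeta-\nabla d_-|=\Big|h\nabla b-\frac{d_-}h\nabla h\Big|\le C\delta^{1/3}.$$

Since $|\nabla d_-|=1$, it follows that almost everywhere in $\Omega$

$$|\nabla\tilde\zeta|\le\frac2h,\qquad|\nabla\tilde\zeta|\le(1+C\delta^{2/3})\,\nabla d_-\cdot\nabla\tilde\zeta.$$

As $\gamma_-$ is polygonal, $\Delta d_-$ vanishes in $N_-$ outside the normal sectors at the points $z\in Z$. In such a sector $d_-=|x-z|$, and $\tilde\zeta(x)<1$ implies $|x-z|\le2\delta^{2/3}$. So the last integral in (4.9) is at most $C\delta^{2/3}$, and

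$$\int_\Omega|\nabla\tilde\zeta|\,dx\le\ell+C\delta^{2/3}.$$

Next let $r_j=2^j\delta^{1/3}$. Split $\Omega$ into $[\operatorname{dist}(\cdot,Z)<r_0]$ and the sets $[r_{j-1}\le\operatorname{dist}(\cdot,Z)<r_j]$, $j\ge1$. At most $C|\log\delta|$ of these sets are non-empty, and $h\ge\delta^{1/3}r_j/2$ on the $j$-th one. By (4.11),

$$\int_\Omega\frac{|\nabla u_\delta|}h\,dx\le C\delta^{-1/3}|\log\delta|.$$

Using $|\sigma_\delta|\le1+\delta|\nabla u_\delta|$, we arrive at

$$\Phi_\delta\le\ell+C\delta^{2/3}|\log\delta|.\tag{4.12}$$

Since $k/4>1/2$, the bounds (4.10) and (4.12) are incompatible for small $\delta$. ■

**Proof of Theorem 4.2.** With the uniform metric, $\mathcal G_0$ is compact and convex. Length is continuous on it, because the slopes are bounded and converge almost everywhere along convergent sequences. Every $\gamma\in\mathcal G_0$ lies between

$$\underline\gamma(s)=\max\{2-3s,1-s\}\qquad\text{and}\qquad\overline\gamma(s)=2-2s.$$

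Their lengths are $(\sqrt{10}+\sqrt2)/2>9/4$ and $\sqrt5<9/4$. Hence $\mathcal G$ is compact and non-empty.

*Density.* Let $\mathcal C$ be a convex dense subset of $\mathcal G_0$. We claim that $\mathcal C\cap\mathcal G$ is dense in $\mathcal G$. Let $\gamma\in\mathcal G$ and $0<t<1$. The perimeter of convex bodies is strictly monotone under inclusion, so $(1-t)\gamma+t\underline\gamma$ is longer than $\gamma$ and $(1-t)\gamma+t\overline\gamma$ is shorter. Every ball around $\gamma$ therefore contains a longer and a shorter element of $\mathcal C$. The segment between them meets $\mathcal G$, which proves the claim.

This applies to the polygonal profiles, which are dense in $\mathcal G_0$ by interpolation. It also applies to the profiles made of finitely many $C^2$-arcs of positive curvature. These are dense because a polygon may be combined with the parabola $(1-s)(2-s)$, using a small weight.

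*Continuity.* For fixed $\delta$, let $M_\delta(\gamma_+,\gamma_-)$ be the mean value of $u_\delta$ over $B_{1/2}$. We show that $M_\delta$ is continuous on $\mathcal G\times\mathcal G$. Take a convergent sequence of pairs, with domains $\Omega_j$ and limit domain $\Omega$, and extend the solutions by $u_0$ to $B_5$. They are bounded in $W^1_2(B_5)$.

Any weak cluster point equals $u_0$ almost everywhere outside $\Omega$. As $\Omega$ is Lipschitz, it lies in $u_0+\overset{\circ}{W}{}^1_2(\Omega)$. For $\varphi\in C_0^\infty(\Omega)$, the function $u_0+\varphi$ is a competitor on $\Omega_j$ for large $j$. By lower semicontinuity the cluster point solves $(\mathcal P_\delta)$ on $\Omega$. Continuity follows from the uniqueness of this solution.

*Conclusion.* For $j\in\mathbb N$ the sets

$$\mathcal U_j^\pm=\big\{(\gamma_+,\gamma_-)\in\mathcal G\times\mathcal G:\ \pm M_\delta(\gamma_+,\gamma_-)>C_0\text{ for some }\delta<1/j\big\}$$

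are open. By Proposition 4.5, $\mathcal U_j^+$ is dense. Interchanging the profiles reverses the sign of $M_\delta$, so $\mathcal U_j^-$ is dense as well. By Baire's theorem some pair belongs to all these sets.

For this pair there are cluster points $u^+$ and $u^-$ such that $u^+-u^-$ has mean value at least $2C_0$ over $B_{1/2}$. On $F_1$, however, (4.4) gives $L-C_0\le u^\pm\le L$, so $|u^+-u^-|\le C_0$ there. Thus $u^+-u^-$ is not constant. ■

## 5 Application to μ-Elliptic and Model Integrands

We need two known results, valid for data $u_0\in W^1_1$. If $f$ has linear growth and satisfies (1.2) with $1<\mu\le3$, then $\mathcal M\subset W^1_1$ by [FGN], Theorem 1.2. By strict convexity, any two elements of $\mathcal M$ then differ by a constant. Uniqueness up to constants also holds for $m_2$ by [BS1] and for $m_k$, $1<k<2$, by [BS2]. Theorem 3.1 removes the constant.

**COROLLARY 5.1** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain and let $u_0\in W^1_2(\Omega;\mathbb R^N)$. Suppose that $f$ satisfies Assumption 2.1 and (1.2) with $1<\mu\le3$, or that $f=m_k$ with $1<k\le2$. Then $\mathcal M$ consists of a single function $u^*$, and $u_\delta\to u^*$ in $L^1$ as $\delta\to0$.*

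By Remark 2.3 and Section 4, neither conclusion extends to any $\mu>3$. For the model integrands we obtain

**COROLLARY 5.2** *For $f=m_k$, $k>1$, the following are equivalent:*

*i) $k\le2$;*

*ii) $\mathcal M$ has exactly one element for all $n\ge2$, $N\ge1$, all bounded Lipschitz domains and all data of class $W^1_2$;*

*iii) $u_\delta$ converges in $L^1$ as $\delta\to0$ for all such dimensions, domains and data.*

**REMARK 5.3** Two questions are not settled here: whether Theorem 3.1 holds without the symmetry required in Assumption 2.1, and whether the divergence in Theorem 4.2 can occur on a smooth domain.

## References

[BS1] Beck, L., Schmidt, T., On the Dirichlet problem for variational integrals in BV. J. Reine Angew. Math. 674 (2013), 113–194.

[BS2] Beck, L., Schmidt, T., Interior gradient regularity for BV minimizers of singular variational problems. Nonlinear Anal. 120 (2015), 86–106.

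[BS3] Beck, L., Schmidt, T., Convex duality and uniqueness for BV-minimizers. J. Funct. Anal. 268 (2015), 3061–3107.

[Bi1] Bildhauer, M., A note on degenerate variational problems with linear growth. Z. Anal. Anwend. 20 (2001), 589–598.

[Bi2] Bildhauer, M., Convex variational problems. Lecture Notes in Mathematics 1818, Springer, Berlin 2003.

[BF] Bildhauer, M., Fuchs, M., Uniqueness and boundary behaviour of solutions to variational problems with linear growth. arXiv:2608.01105 (2026).

[FGN] Fussangel, L., Gmeineder, F., Nguyen, H.T., Gradient integrability and absolute continuity for the Dirichlet problem on BV. arXiv:2612.39724 (2026).

[Gi1] Giusti, E., Minimal surfaces and functions of bounded variation. Birkhäuser, Basel 1984.

[Gi2] Giusti, E., Direct methods in the calculus of variations. World Scientific, Singapore 2003.

[Gm] Gmeineder, F., The sharp ellipticity threshold for $W^{1,1}$-regularity. arXiv:2609.29826 (2026).

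[HI] Huisken, G., Ilmanen, T., The inverse mean curvature flow and the Riemannian Penrose inequality. J. Differential Geom. 59 (2001), 353–437.

[Ma] Maggi, F., Sets of finite perimeter and geometric variational problems. Cambridge University Press, Cambridge 2012.

[Me] Meyer, D., On the attainment of boundary data in variational problems with linear growth. arXiv:2510.01515 (2025).

[Sa] Santi, E., Sul problema al contorno per l'equazione delle superfici di area minima su domini limitati qualunque. Ann. Univ. Ferrara, Sez. VII 17 (1972), 13–26.
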